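# No-Regret Policy Optimization for Robust MDP with Adversarial Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov decision process (MDP) with adversarially changing rewards, policy optimization runs in polynomial time and has $O(\sqrt K)$ regret over $K$ episodes, whatever the number of states. We determine how much of this survives when each episode is scored by its worst-case value over a rectangular uncertainty set. The usual robust policy update has linear regret. We repair it by weighting the update with the clipped likelihood ratio of the worst-case transition kernel. For every family of uncertainty sets that respects data processing, we characterize the minimax regret up to logarithmic factors at each fixed horizon. On large state spaces it is $\Theta(\sqrt K)$ for $\chi^2$ balls and iterated CVaR, $\Theta(K/\log K)$ for KL balls, and $\Theta(K)$ for $\ell_1$ balls. Computational efficiency is lost for every nontrivial family: no polynomial-time learner has regret $\mathrm{poly}\cdot K^{1-c}$ unless $\mathsf{NP}=\mathsf{RP}$. The exponential dependence of our running time on the horizon is necessary under the randomized exponential time hypothesis.

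## 1 Introduction

A deployed reinforcement learning (RL) agent meets two kinds of change. The dynamics may differ from its model, and the task may differ from one episode to the next. A routing policy, for example, relies on an imperfect traffic model while prices and demands move every day.

Each kind of change has its own theory. Robust MDPs score a policy under the worst transition kernel near a nominal one (Iyengar, 2005; Nilim and El Ghaoui, 2005). They also describe dynamic risk measures such as iterated conditional value at risk, or CVaR (Ruszczyński, 2010). Online MDPs keep the kernel fixed and let an adversary choose the rewards. With a known kernel and full reward feedback, running mirror descent at each state is efficient and has $O(\sqrt K)$ regret independent of the number of states (Even-Dar et al., 2009).

Dong et al. (2022) brought this update to robust MDPs with a fixed reward. Their idea is to write the robust Bellman backup in terms of a likelihood ratio, reduce it by Fenchel conjugacy, and feed the resulting values to mirror descent. They do not consider changing rewards, which is the setting the update was designed for. We know of no regret analysis for that problem beyond the generic bound for exponential weights over a net of policies. This leads us to ask:

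> *For which uncertainty sets can a robust MDP with adversarial rewards be learned as well as an ordinary one, statistically and computationally?*

We answer both parts for a known nominal kernel and full reward feedback. The regret is governed by how much nature can amplify a rare event. This gives an effective number of states $D$, and at each fixed horizon the minimax regret is $\sqrt{KD}$ up to logarithmic factors. For the standard uncertainty sets the bounds match up to constants (Table 1). On the computational side, every nontrivial family makes the problem NP-hard. At a fixed horizon our algorithm runs in polynomial time, while learning with Markov policies remains NP-hard.

**Table 1.** Regret with $S$ states, $K$ episodes and $N=\min\{S,K\}$. The horizon, the number of actions and the parameters of the uncertainty set are fixed. Each $\Theta$ is a minimax rate.

| | Uncertainty set | Regret | For $S\ge K$ |
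|---|---|---|---|
| Even-Dar et al. (2009) | none | $O(\sqrt K)$ | $O(\sqrt K)$ |
| Exponential weights on a net | any | $\tilde O(\sqrt{SK})$ | vacuous |
| **This work** | CVaR, $\chi^2$ | $\Theta(\sqrt K)$ | $\Theta(\sqrt K)$ |
| **This work** | moment of order $\theta\in(1,2)$ | $\Theta(N^{1/\theta-1/2}\sqrt K)$ | $\Theta(K^{1/\theta})$ |
| **This work** | KL | $\Theta(\sqrt{NK}/\log (2N))$ | $\Theta(K/\log K)$ |
| **This work** | $\ell_1$ | $\Theta(\sqrt{NK})$ | $\Theta(K)$ |

## 2 Related work

**Robust and risk-sensitive RL.** Dong et al. (2022) and Lu et al. (2024) study online robust MDPs with fixed rewards and an unknown kernel. Du et al. (2023) do the same for iterated CVaR and find an exponential dependence on the horizon. Our lower bounds have a different cause, since our kernel is known. Ding et al. (2023) allow a risk-sensitive MDP to drift within a variation budget. Kitamura et al. (2026) prove hardness results for offline robust planning.

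**Adversarial rewards and transitions.** Online MDPs without robustness are well understood, even with bandit feedback and an unknown kernel (Shani et al., 2020; Li and Tsuchiya, 2026). When transitions are also adversarial, competing with the best policy is computationally hard (Even-Dar et al., 2004; Abbasi-Yadkori et al., 2013; Liu et al., 2022). Our first reduction shares their idea of encoding a solution along a path. In those works the adversary sets the transitions directly. Here it sets only the rewards, and nature best-responds within a prescribed, arbitrarily small ball. Tian et al. (2021), Appel and Kosoy (2025) and Liu et al. (2026) use a different benchmark: they compare the realized reward with a maximin value.

**Techniques.** Weighting local regrets by an opponent's reach probability is counterfactual regret minimization (Zinkevich et al., 2007). Johanson et al. (2012) run it against a best response. Clipping likelihood ratios is standard in importance sampling (Ionides, 2008), and Block and Polyanskiy (2023) relate $f$-divergence constraints to regret in smoothed online learning. We combine these tools with mirror descent on robust $Q$-values, and show that the resulting rates are optimal.

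## 3 Robust MDP with adversarial rewards

**Nominal model.** There are $H\ge2$ layers, at most $S$ states in each layer, and $A\ge2$ actions. The initial distribution $\nu$ and the nominal kernels $P^o_h(\cdot\mid s,a)$, $h<H$, are known. A history $\tau_h=(s_1,a_1,\dots,s_h)$ is *feasible* if its initial state and its transitions have positive nominal probability. A reward function $r=\{r_h(s,a)\}$ is nonnegative and sums to at most $1$ along every feasible trajectory. For rewards in $[0,1]$ at each step, our upper bounds are multiplied by $H$.

**Uncertainty sets.** We treat the usual choices together.

**Definition 3.1 (Uncertainty rule).** A rule $\mathcal U$ assigns to each distribution $p$ on a finite set a compact set $\mathcal U(p)$ of distributions $q\ll p$, with $p\in\mathcal U(p)$. It satisfies *data processing*: if $q\in\mathcal U(p)$ and $T$ is a stochastic matrix, then $qT\in\mathcal U(pT)$. The rule is *nontrivial* if $\mathcal U(p)\ne\{p\}$ for some $p$.

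Our examples, all restricted to $q\ll p$, are:

- the CVaR set $\{q\le p/\alpha\}$;
- the moment ball $\{\sum p\,(q/p)^\theta\le1+\rho\}$, which is the $\chi^2$ ball when $\theta=2$;
- the KL ball $\{\mathrm{KL}(q\|p)\le\rho\}$;
- the $\ell_1$ ball $\{\|q-p\|_1\le\rho\}$.

Let $g(x)$ be the largest probability that an element of $\mathcal U((x,1-x))$ gives to the first outcome, and put $\kappa=g(1/2)-1/2$. A nontrivial rule has $\kappa>0$ (Lemma 7).

**Policy and robust value.** A policy maps histories to distributions over actions. It is *Markov* if it depends only on $(h,s_h)$. Its robust values satisfy $Q^\pi_H=r_H$ and

$$
\begin{aligned}
Q_h^\pi(\tau_h,a)&=r_h(s_h,a)+\min_{q\in\mathcal U(P^o_h(\cdot\mid s_h,a))}\sum_{s'}q(s')V_{h+1}^\pi(\tau_h,a,s'),\\
V^\pi_h(\tau_h)&=\langle Q^\pi_h(\tau_h,\cdot),\pi(\cdot\mid\tau_h)\rangle .
\end{aligned}\tag{1}
$$

We set $V^\pi(r)=\sum_s\nu(s)V_1^\pi(s)$. A kernel $P$ is *admissible* if $P(\cdot\mid\tau_h,a)\in\mathcal U(P^o_h(\cdot\mid s_h,a))$ for all $\tau_h$ and $a$. Write $V^{\pi,P}(r)$ for the expected return under $P$. Backward induction gives $V^\pi(r)=\min_PV^{\pi,P}(r)$ over admissible kernels. For Markov policies this is the usual $(s,a)$-rectangular robust value.

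**Learning protocol and regret.** In episode $k$ the learner chooses a policy $\pi_k$ and then observes the reward function $r_k$. Its regret is

$$
\mathrm{Regret}(K)=\sup_{\pi\ \mathrm{Markov}}\sum_{k=1}^K\big(V^\pi(r_k)-V^{\pi_k}(r_k)\big).
$$

Fix $\mathcal U$, $A$ and $H$. We write $R^*(S,K)$ for the minimax expected regret, maximized over nominal models with at most $S$ states per layer. Full feedback is necessary: if only the rewards along one nominal trajectory are observed, the regret can be $\kappa K/2$ (Appendix F).

**Amplification.** Consider two laws $\mathbb P,\mathbb P'$ of a finite-valued sequence $(X_0,\dots,X_m)$. The pair is *$m$-admissible* if $X_0$ has the same law under both, and if for each $t\ge1$ and each past,

$$\mathbb P'(X_t\in\cdot\mid\text{past})\in\mathcal U\big(\mathbb P(X_t\in\cdot\mid\text{past})\big).$$

**Definition 3.2 (Effective number of states).** Let $G(x)$ be the supremum of $\mathbb E'\varphi$ over $(H-1)$-admissible pairs and functions $0\le\varphi\le1$ with $\mathbb E\varphi\le x$. Define

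$$
D(N)=\sum_{n=1}^NG(1/n)^2 .
$$

Thus $G(x)$ is the largest probability that nature can give to an event of nominal probability $x$. Without uncertainty, $G(x)=x$ and $D(N)<2$. If nature has complete control, then $D(N)=N$.

The function $G$ is nondecreasing, and scaling $\varphi$ shows that $G(\lambda x)\ge\lambda G(x)$ for $\lambda\in[0,1]$. Monotonicity and the harmonic sum give

$$
\max_{n\le N}nG(1/n)^2\le D(N)\le(1+\ln N)\max_{n\le N}nG(1/n)^2. \tag{2}
$$

## 4 Algorithm

We first explain why a new update is needed. The natural method starts from the uniform policy and sets $\pi_{k+1}(a\mid s)\propto\pi_k(a\mid s)\exp(\beta Q^k(s,a))$, where $Q^k$ is the exact robust $Q$-function of $\pi_k$ for $r_k$.

**Claim 1 (Failure of the statewise update).** *For every rule, there is an instance with $H=S=A=2$ on which this update has regret at least $\kappa\lfloor K/2\rfloor$ for every $\beta\ge0$.*

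The proof is in Appendix F. The usual analysis, including Lemma 2 of Dong et al. (2022), exchanges a sum over episodes with an expectation over states. In a robust MDP that expectation is taken under a kernel that depends on the episode. By Claim 1, the exchange cannot be justified when rewards change.

### 4.1 Weighted robust policy optimization

**Robust policy evaluation.** For an $f$-divergence ball, the change of variable $q/p$ used by Dong et al. (2022) turns the minimum in (1) into

$$
\sup_{\eta\in\mathbb R,\ \lambda>0}\ \eta-\lambda\rho-\lambda\sum_{s'}p(s')f^*\!\Big(\frac{\eta-V(s')}{\lambda}\Big).
$$

Their algorithm keeps only the optimal value. The ratio $q/p$ also appears in our weights, evaluated at the minimizer, which for CVaR and $\ell_1$ sets is found by sorting $V$. For a general rule, let $P^k$ collect the minimizers in (1) for $(\pi_k,r_k)$, and define

$$
W_k(\tau_h)=\prod_{t<h}\frac{P^k(s_{t+1}\mid\tau_t,a_t)}{P^o_t(s_{t+1}\mid s_t,a_t)}. \tag{3}
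$$

This weight converts an expectation under $P^k$ into one under $P^o$, which is the same in every episode.

**Policy improvement.** The weights can have heavy tails, so we clip them at a level $M$. The cost of clipping is a conjugate of the amplification function:

$$\mathbb E(W_k-M)_+\le\sup_x\{G(x)-Mx\}.$$

A single scalar therefore separates the part of the problem that mirror descent can learn from the part caused by rare events.

> **Algorithm 1: Weighted robust policy optimization**
>
> **Input:** learning rate $\beta$, clipping level $M$. Let $\pi_1$ be uniform.
>
> **For** $k=1,\dots,K$:
> 1. Play $\pi_k$ and observe $r_k$.
> 2. Solve (1) backward to obtain $Q^k$ and $P^k$.
> 3. Compute $W_k$ from (3).
> 4. At every feasible history $\tau$, set
> $$\pi_{k+1}(a\mid\tau)\propto\pi_k(a\mid\tau)\exp\big(\beta\min\{W_k(\tau),M\}\,Q^k(\tau,a)\big).$$

An episode takes $O((SA)^H)$ arithmetic operations and inner minimizations.

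### 4.2 A variant for small state spaces

When $S<K$, the clipped part can be learned as well. Let $\Pi$ be the set of deterministic Markov policies. For $\mu\in\Delta(\Pi)$, let $\mathbb P_\mu$ be the nominal law of the trajectory when a policy is drawn from $\mu$. Let $\pi^\mu$ be the policy that draws each action from its conditional law under $\mathbb P_\mu$.

> **Algorithm 2.** Let $\mu_1$ be uniform. In episode $k$, play $\pi_k=\pi^{\mu_k}$ and compute $W_k$ as above. With $L_k=1-\sum_hr_{k,h}(s_h,a_h)$, set
> $$\mu_{k+1}=\arg\min_{\mu\in\Delta(\Pi)}\ \beta\,\mathbb E_\mu[W_k(\tau_H)L_k]+\mathrm{KL}(\mathbb P_\mu\|\mathbb P_{\mu_k})+\tfrac1S\mathrm{KL}(\mu\|\mu_k).$$

This variant works in dimension up to $A^{SH}$. We use it only to identify the minimax rate.

## 5 Theoretical results

### 5.1 Regret independent of the number of states

**Theorem 1 (Regret of Algorithm 1).** *With $M=KG(1/K)$ and $\beta=\sqrt{4\ln A/(KD(K))}$, on every reward sequence,*

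$$
\mathrm{Regret}(K)\le H\big(1+\sqrt{\ln A}\big)\sqrt{K\,D(K)} .
$$

*The bound also holds against history-dependent comparators.*

**Remark 5.1.** Without uncertainty, $W_k\equiv1$ and $D(K)<2$, and we recover the classical bound $O(H\sqrt{K\ln A})$.

The proof is in Appendix A. It evaluates the comparator under the learner's worst-case kernel, changes measure to the nominal kernel, and applies the mirror descent inequality at each history.

### 5.2 Minimax regret

Throughout this subsection, $N=\min\{S,K\}$.

**Theorem 2 (Regret of Algorithm 2).** *With $\beta=\sqrt{2H\ln A/(KD(N))}$, on every reward sequence,*

$$
\mathrm{Regret}(K)\le4\sqrt{HK\,D(N)\ln A}.
$$

**Theorem 3 (Lower bounds).** *For every rule:*

*(a)* $\displaystyle\sup_SR^*(S,K)\ge\frac1{11}\max_{n\le K}G(1/n)\sqrt{nK}\ge\frac1{11}\sqrt{\frac{K\,D(K)}{1+\ln K}}$.

*(b)* $\displaystyle R^*(S,K)\ge\frac14\max_{n\le N}g(1/n)\sqrt{nK}$.

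*(c)* $\displaystyle R^*(S,K)\ge\frac{\sqrt{K\,D(N)}}{12\,(2\log_2(2N))^{H-3/2}}$.

**Remark 5.2.** At each fixed horizon, Theorems 2 and 3(c) determine $R^*(S,K)$ up to logarithmic factors. With an unrestricted number of states, the gap is $O(\sqrt{H\ln A\ln(2K)})$ at every horizon, although $D$ itself can be exponential in $H$.

The lower bounds use rewards to point nature at a different rare state in each episode. Each such state then carries its own prediction problem, with stakes equal to its amplified probability. The proofs are in Appendices B and C.

**Corollary 1 (Standard uncertainty sets).**

*(a) The rates in Table 1 hold. For $\ell_1$ balls, $R^*(S,K)=\Theta\big((1+\rho\sqrt N)\sqrt K\big)$ uniformly over $\rho\in[0,2]$.*

*(b) Let $B=\alpha^{-(H-1)}$ for CVaR and $B=(1+\rho)^{H-1}$ for $\chi^2$. Then*

$$\tfrac1{11}\sqrt{K\min\{K,\lfloor B\rfloor\}}\le\sup_SR^*(S,K)\le H\sqrt{KB\ln A/2}.$$

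*(c) For any rule, $\sup_SR^*(S,K)=o(K)$ if and only if $g(x)\to0$ as $x\downarrow0$.*

### 5.3 Computational limits

A learner's running time includes the time to sample its actions along any given history. For a Markov learner it includes the time to write down its policy. Call a learner *efficient* if it runs in time $\mathrm{poly}(S,A,H,K)$ and has expected regret at most $\mathrm{poly}(S,A,H)K^{1-c}$ for some $c>0$.

**Theorem 4 (Hardness).** *Fix any nontrivial rule.*

*(a) Unless $\mathsf{NP}=\mathsf{RP}$, there is no efficient learner, even for $S=5$ and $A=3$.*

*(b) Under the randomized exponential time hypothesis, no learner can, given $\epsilon$, choose $K$ and attain expected regret at most $\epsilon K$ in total time $f(H)(SA/\epsilon)^{o(H)}$, for any computable $f$.*

*(c) Unless $\mathsf{NP}=\mathsf{RP}$, there is no efficient learner that plays Markov policies, even for $H=3$ and $A=6$.*

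**Remark 5.3.** Replace the denominators in (3) by $1/S$ and take $M=\infty$. Algorithm 1 then has regret at most $H\sqrt{KS^{H-1}\ln A/2}$ for every rule (Appendix A). Given exact inner minimization, it reaches regret $\epsilon K$ in time $(SA)^{O(H)}/\epsilon^2$, which matches (b). In particular it is efficient at $H=3$, so by (c) its use of history is necessary.

The reductions give certain side states the highest or the lowest possible value. Nature's response then does not depend on the policy, and the rewards control the transitions by a small but usable amount. Appendix E gives the proofs. It also extends (a) to the sets of Dong et al. (2022), namely $\ell_1$ balls around a strictly positive kernel, with radius $1/(H-1)$.

## 6 Conclusion and future directions

The two classical guarantees for online MDPs respond differently to robustness. A $\sqrt K$ regret bound independent of the number of states survives for CVaR and $\chi^2$ sets, and it degrades for larger sets at a rate determined by $G$. Running time polynomial in the horizon is lost for every nontrivial rule, unless $\mathsf{NP}=\mathsf{RP}$.

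Three questions remain open. The general lower bound for finite $S$ loses a power of $\log N$ that grows with $H$. For KL and $\ell_1$ balls with $S<K$, we reach the optimal rate only through Algorithm 2, and we do not know whether polynomial time suffices at a fixed horizon. Finally, our upper bounds assume that the nominal kernel is known.

## Appendix A. Proof of Theorem 1

Apply Lemma 2 with $N=K$. The hypotheses of Lemma 1 then hold with $v=2D(K)$ and $\zeta=G(1/K)$. By (2), $K\zeta\le\sqrt{KD(K)}$. Substituting these values in Lemma 1 proves the theorem. ∎

**Lemma 1.** *Suppose that for every policy $\pi$ and all $h,k$,*

$$\mathbb E_{\pi,P^o}\min\{W_k(\tau_h),M\}^2\le v,\qquad \mathbb E_{\pi,P^o}(W_k(\tau_h)-M)_+\le\zeta .$$

*Then Algorithm 1 with $\beta=\sqrt{8\ln A/(Kv)}$ has regret at most $H\sqrt{Kv\ln A/2}+HK\zeta$ against every policy.*

*Proof.* Fix a comparator $\pi$. Put $\Delta_k(\tau)=\langle Q^k(\tau,\cdot),\pi(\cdot\mid\tau)-\pi_k(\cdot\mid\tau)\rangle$, which is at most $1$ because $Q^k\in[0,1]$.

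The kernel $P^k$ is admissible, and $Q^k$ is the ordinary $Q$-function of $\pi_k$ under $P^k$. The performance difference identity and a change of measure give

$$
\begin{aligned}
V^\pi(r_k)-V^{\pi_k}(r_k)&\le V^{\pi,P^k}(r_k)-V^{\pi_k,P^k}(r_k)\\
&=\sum_h\mathbb E_{\pi,P^k}[\Delta_k(\tau_h)]=\sum_h\mathbb E_{\pi,P^o}[W_k(\tau_h)\Delta_k(\tau_h)].
\end{aligned}
$$

The last measure does not depend on $k$, so we may sum over $k$ inside the expectation. At a fixed history, write $c_k=\min\{W_k,M\}$. Lemma 8(a) gives

$$
\sum_kW_k\Delta_k\le\sum_kc_k\Delta_k+\sum_k(W_k-M)_+\le\frac{\ln A}\beta+\frac\beta8\sum_kc_k^2+\sum_k(W_k-M)_+ .
$$

Taking expectations and summing over $h$ bounds the regret by $H(\ln A/\beta+\beta Kv/8+K\zeta)$. ∎

For Remark 5.3, change measure to the uniform kernel on $S$ states instead, padding the layers if needed. The weights vanish on infeasible histories, have mean $1$, and are at most $S^{H-1}$. The same proof applies with $v=S^{H-1}$ and $\zeta=0$.

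**Lemma 2.** *Let $W$ be the weight (3) of any admissible kernel at any layer. For an integer $N\ge1$, put $M=NG(1/N)$. Under $P^o$ and any policy,*

$$\mathbb E(W-M)_+\le G(1/N),\qquad\mathbb E\min\{W,M\}^2\le2D(N).$$

*Proof.* Set $X_t=(s_{t+1},a_{t+1})$ for $0\le t\le H-1$. Appending an action to a state is a stochastic map. By data processing, the trajectory laws under $P^o$ and under the given kernel form an $(H-1)$-admissible pair. Hence

$$\mathbb E[W\varphi]\le G(\mathbb E\varphi)\quad\text{for every }\varphi(\tau_h)\in[0,1]. \tag{4}$$

Taking $\varphi=\mathbb 1\{W>M\}$ gives $\mathbb E(W-M)_+\le\sup_x\{G(x)-Mx\}$. If $x\le1/N$, the expression in braces is at most $G(1/N)$. If $x\ge1/N$, then $G(x)\le NxG(1/N)=Mx$. This proves the first bound.

Let $w:(0,1)\to[0,\infty)$ be the nonincreasing rearrangement of $W$. Apply (4) to the test that selects the top $t$-fraction of $W$, splitting an atom if needed. This gives $tw(t)\le\int_0^tw\le G(t)$. Therefore

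$$
\mathbb E\min\{W,M\}^2\le\frac{M^2}N+\int_{1/N}^1\frac{G(t)^2}{t^2}\,dt=NG(1/N)^2+\int_1^NG(1/u)^2\,du\le2D(N).\qquad∎
$$

## Appendix B. Proof of Theorem 2

Write $D=D(N)$, $\zeta=G(1/N)$ and $M=N\zeta$. Abbreviate $W_k=W_k(\tau_H)$.

**Linearization.** Under $\pi^\mu$, the product of the action probabilities along a trajectory equals the $\mu$-mass of the policies consistent with that trajectory. Hence

$$\ell_k(\mu):=\mathbb E_\mu[W_kL_k]=1-V^{\pi^\mu,P^k}(r_k),$$

and $\ell_k$ is linear in $\mu$. A Markov comparator $\pi$ has the same trajectory law as the product measure $\mu^*$ that draws an action from $\pi$ independently at each $(h,s)$. As in Lemma 1,

$$V^\pi(r_k)-V^{\pi_k}(r_k)\le\ell_k(\mu_k)-\ell_k(\mu^*).$$

**Mirror descent.** The map $\mu\mapsto\mathbb P_\mu$ is linear. It follows that

$$\mathcal B(\mu,\mu')=\beta^{-1}\big[\mathrm{KL}(\mathbb P_\mu\|\mathbb P_{\mu'})+S^{-1}\mathrm{KL}(\mu\|\mu')\big]$$

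is the Bregman divergence of a convex function. The entropy of $\mu$ has infinite slope at the boundary, so all iterates have full support. First-order optimality gives

$$\ell_k(\mu_{k+1})-\ell_k(\mu^*)\le\mathcal B(\mu^*,\mu_k)-\mathcal B(\mu^*,\mu_{k+1})-\mathcal B(\mu_{k+1},\mu_k).$$

Summing over $k$, the regret against $\pi$ is at most

$$\mathcal B(\mu^*,\mu_1)+\sum_k\big[\ell_k(\mu_k)-\ell_k(\mu_{k+1})-\mathcal B(\mu_{k+1},\mu_k)\big].$$

We have $\mathbb P_{\mu^*}\le A^H\mathbb P_{\mu_1}$ and $|\Pi|\le A^{SH}$. So the first term is at most $2H\ln A/\beta$.

**Stability.** Split $W_kL_k=y_k+z_k$, where $y_k=\min\{W_k,M\}L_k$ and $z_k=(W_k-M)_+L_k$. Lemmas 8(b) and 2 give

$$\mathbb E_{\mu_k}y_k-\mathbb E_{\mu_{k+1}}y_k-\tfrac1\beta\mathrm{KL}(\mathbb P_{\mu_{k+1}}\|\mathbb P_{\mu_k})\le\tfrac\beta2\,\mathbb E_{\mu_k}y_k^2\le\beta D .$$

By Lemma 2, the mean of $z_k$ under each policy in $\Pi$ lies in $[0,\zeta]$. Apply Lemma 8(b) on $\Pi$, together with the trivial bound $\zeta$:

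$$\mathbb E_{\mu_k}z_k-\mathbb E_{\mu_{k+1}}z_k-\tfrac1{S\beta}\mathrm{KL}(\mu_{k+1}\|\mu_k)\le\min\{S\beta\zeta^2/8,\ \zeta\}.$$

By (2), this is at most $\beta D/8$ if $N=S$, and at most $\sqrt{D/K}$ if $N=K$. In both cases,

$$\mathrm{Regret}(K)\le\frac{2H\ln A}\beta+\frac98\beta KD+\sqrt{KD}\le4\sqrt{HKD\ln A}.$$

The last step uses the choice of $\beta$ and $H\ln A\ge2\ln2$. ∎

## Appendix C. Proof of Theorem 3

Each part constructs a model to which Lemma 3 applies.

**Part (a).** Fix $n\le K$, an $(H-1)$-admissible pair, and a function $\varphi$ with $\mathbb E\varphi\le1/n$. The nominal model runs $n$ independent copies of $\mathbb P$ and ignores actions. For $h<H$, the state at layer $h$ records $X_0,\dots,X_{h-1}$ for every copy.

The last transition completes all copies. It then flags each copy independently, with probability equal to the value of $\varphi$ on that copy. The final state is $i$ if copy $i$ is the only one flagged, and $0$ otherwise.

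For target $i$, let nature run copy $i$ under $\mathbb P'$ and leave the other copies unchanged. Each transition is a fixed stochastic map applied to the next symbol of copy $i$, so this kernel is admissible. It reaches $i$ with probability at least $(1-1/n)^{n-1}\mathbb E'\varphi\ge\mathbb E'\varphi/e$.

Apply Lemma 3, take the supremum over pairs and functions $\varphi$, and use $4e<11$. The second inequality in (a) follows from (2).

**Parts (b) and (c).** Take a tree with uniform transitions and branching factors $n_1,\dots,n_{H-1}$, whose product $n$ is at most $N$. By Lemma 7(a), nature can reach any chosen leaf with probability $\prod_tg(1/n_t)$. Lemma 3 gives

$$R^*(S,K)\ge\tfrac14\sqrt{nK}\prod_tg(1/n_t). \tag{5}$$

Branching at only one layer proves (b).

For (c), let $n\le N$ maximize $nG(1/n)^2$. Put $k=\lfloor\log_2n\rfloor$ and $\Lambda=2\log_2(2N)$. Then $1+\ln N\le\Lambda$ and $2k+2\le\Lambda$. By (2) and Lemma 4,

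$$\sqrt{D(N)/\Lambda}\le\sqrt n\,G(1/n)\le\sqrt2\,2^{k/2}G(2^{-k})\le\sqrt8\,\Lambda^{H-2}\,2^{k/2}\,\Gamma_{H-1}(k).$$

Apply (5) with the factors $n_t=2^{j_t}$ that attain $\Gamma_{H-1}(k)$, and use $4\sqrt8<12$. ∎

**Lemma 3.** *Suppose the nominal transitions ignore actions. Suppose layer $H$ has $n\le K$ states, each of which some admissible kernel reaches with probability at least $w$. Then every learner has expected regret at least $w\sqrt{nK}/4$ on some reward sequence.*

*Proof.* Let $w_i\ge w$ be the largest probability of reaching target $i$. By backward induction, $w_i$ does not depend on the policy, and it is attained by a kernel $P_i$ that ignores actions.

Split the actions into two nonempty groups, and cycle through the targets over the episodes. In an episode with target $i$, penalize one group chosen uniformly at random. The reward at layer $H$ is $0$ for that group at state $i$, and $1$ everywhere else. Earlier rewards are $0$.

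Evaluating the learner under $P_i$ shows that its expected robust value in this episode is at most $1-w_i/2$. A deterministic Markov policy has robust value $1-w_i$ if its action at $i$ is penalized, and $1$ otherwise.

Target $i$ is used in $m_i\ge\lfloor K/n\rfloor\ge K/(2n)$ episodes. The less penalized group is penalized $(m_i-|Z_i|)/2$ times, where $Z_i$ is a sum of $m_i$ independent signs. Khinchin's inequality gives $\mathbb E|Z_i|\ge\sqrt{m_i/2}$ (Szarek, 1976). The expected regret is therefore at least $\sum_iw_i\mathbb E|Z_i|/2\ge w\sqrt{nK}/4$. ∎

**Lemma 4.** *Let $\Gamma_m(k)=\max\prod_{t=1}^mg(2^{-j_t})$, where the maximum is over nonnegative integers with $j_1+\dots+j_m=k$. Then*

$$G(2^{-k})\le2(2k+2)^{H-2}\,\Gamma_{H-1}(k).$$

*Moreover, if $g(x)\to0$ as $x\downarrow0$, then $G(x)\to0$.*

*Proof.* Define $F_m(x)$ in the same way as $G(x)$, using $m$-admissible pairs with constant $X_0$. By Lemma 7, $F_1\le g$ on $[0,1]$. Scaling $\varphi$ shows that $F_m(y)\le F_m(x)\max\{1,y/x\}$. Conditioning on $X_0$ and using $\max\{1,y/x\}\le1+y/x$ gives $G\le2F_{H-1}$.

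Take an $m$-admissible pair with constant $X_0$, and suppose $\mathbb E\varphi\le2^{-k}$. Let $Y=\mathbb E[\varphi\mid X_1]$. Partition the outcomes of $X_1$ into

$$E_0=\{Y\le2^{1-k}\},\qquad E_j=\{2^{j-k}<Y\le2^{j+1-k}\}\quad(1\le j\le k).$$

Markov's inequality gives $\mathbb P(E_j)\le2^{-j}$, so $\mathbb P'(E_j)\le g(2^{-j})$. On $E_j$ we have $\mathbb E'[\varphi\mid X_1]\le2F_{m-1}(2^{j-k})$. Hence

$$F_m(2^{-k})\le(2k+2)\max_{0\le j\le k}g(2^{-j})\,F_{m-1}(2^{-(k-j)}).$$

Induction gives $F_m(2^{-k})\le(2k+2)^{m-1}\Gamma_m(k)$, which proves the first claim.

If $\mathbb E\varphi\le x$, splitting on $\{Y>\sqrt x\}$ instead gives $F_m(x)\le g(\sqrt x)+F_{m-1}(\sqrt x)$. The second claim follows by induction. ∎

## Appendix D. Proof of Corollary 1

Put $m=H-1$, and let $W=d\mathbb P'/d\mathbb P$ for an $m$-admissible pair. Theorem 3(b) with $n=1$ always gives $R^*(S,K)\ge\sqrt K/4$.

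**CVaR and $\chi^2$.** Each step multiplies the second moment of the likelihood ratio by at most $B^{1/m}$. So Lemma 1 applies with $M=\infty$, $v=B$ and $\zeta=0$. Nature can make an outcome of probability $B^{-1/m}$ certain at each step, so $G(1/B)=1$. Theorem 3(a) with $n=\min\{K,\lfloor B\rfloor\}$ completes part (b). The corresponding row of Table 1 follows.

For the other rows, we bound $D(N)$ for Theorem 2 and use Theorem 3(b) with $n=N$.

**Moment balls.** We have $\mathbb EW^\theta\le(1+\rho)^m$. Hölder's inequality gives $G(x)\le(1+\rho)^{m/\theta}x^{1-1/\theta}$, so $D(N)=O(N^{2/\theta-1})$. Raising a probability from $x$ to $y\ge x$ gives a $\theta$-th moment of at most $y^\theta x^{1-\theta}+1$. Thus $g(x)\ge\min\{1,\rho^{1/\theta}x^{1-1/\theta}\}$.

**KL balls.** The chain rule gives $\mathrm{KL}(\mathbb P'\|\mathbb P)\le m\rho$. The binary divergence satisfies $\mathrm{kl}(y\|x)\ge y\ln(1/x)-\ln2$. By data processing, $G(x)\le(m\rho+\ln2)/\ln(1/x)$, so $D(N)=O(N/\ln^2(2N))$. For $y\ge x$ we have $\mathrm{kl}(y\|x)\le y\ln(1/x)$. Thus $g(x)\ge\min\{1,\rho/\ln(1/x)\}$.

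**$\ell_1$ balls.** Coupling the two laws step by step gives $G(x)\le x+m\rho/2$. Hence $D(N)\le4+Nm^2\rho^2/2$. Also $g(x)\ge\rho/2$ for every $x>0$.

**Part (c).** If $g(x)\to0$, then Lemma 4 gives $D(K)=o(K)$, and Theorem 1 applies. Otherwise $g$ is bounded away from $0$ on $(0,1]$, and Theorem 3(b) with $n=S=K$ gives linear regret. ∎

## Appendix E. Proof of Theorem 4

Lemmas 5 and 6 each turn a search problem into a nominal model and a distribution over rewards. Each also gives a way to sample a candidate solution $x$ from a policy. If the problem has a solution, then some Markov policy $\pi^*$ satisfies

$$\mathbb E_r\big[V^{\pi^*}(r)-V^\pi(r)\big]\ge\gamma\,\Pr_{x\sim\pi}(x\text{ is not a solution}) \tag{6}$$

for every policy $\pi$ in the relevant class.

Feed the learner independent rewards from this distribution, and check one candidate sampled from each $\pi_k$. The reward $r_k$ is independent of $\pi_k$. So if the expected regret is at most $\gamma K/2$, then by (6) there is an episode whose candidate is a solution with probability at least $1/2$. Since candidates are checked, the resulting decision procedure has one-sided error.

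For (a), apply Lemma 5 to graph 3-coloring. For (c), apply Lemma 6. In both cases $1/\gamma$ is polynomial in the input size, so a polynomial $K$ suffices.

For (b), apply Lemma 5 to the problem of finding an $n$-clique in a graph with $A$ vertices. The learner would solve it in time $f'(n)A^{o(n)}$ for some computable $f'$. Chen et al. (2006) show that such an algorithm yields a subexponential algorithm for 3-SAT. Their reduction is deterministic, so it also applies to randomized algorithms. ∎

**Lemma 5.** *Consider $n\ge2$ variables over $[A]$, with constraints $(x_i,x_j)\in C_{ij}$ for a nonempty set $\mathcal E$ of pairs $i<j$. There is a model with $H=n+1$ and $S=A+2$ for which (6) holds for all policies, with $\gamma=\kappa/(4A^2n^4)$. The construction takes polynomial time and does not depend on the rule.*

*Proof.* Each layer has a main state $u$, exit states $z_1,\dots,z_A$, and a sink $o$. The process starts at $u$. Put $p=1/(2n)$. From $u$, action $a$ leads to $z_a$ with probability $p$, and to $u$ otherwise. All other states lead to $o$. The candidate $x\in[A]^n$ is the sequence of actions that the policy takes when it is shown $u$ at every step.

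Let $T$ be a set of *marked* pairs $(i,a)$. The reward $r_T$ pays $\mathbb 1\{(i,a)\notin T\}$ at $z_a$ in layer $i+1$. It pays $1$ at $u$ in layer $H$, and $0$ elsewhere. Each trajectory earns at most $1$.

An exit state has value exactly $0$ or $1$, and $u$ has a value in $[0,1]$. So for every policy, the minimum in (1) is attained by exiting with probability $\bar p=g(p)$ after a marked action, and with probability $\underline p=1-g(1-p)$ after an unmarked one.

It follows that $1-V^\pi(r_T)=\mathbb E_{x\sim\pi}\lambda_T(x)$, where $\lambda_T(x)$ is the probability of leaving through a marked exit. For $i<j$,

$$
\begin{aligned}
\lambda_\emptyset&=0,\qquad\lambda_{\{(i,a)\}}=c_i\mathbb 1\{x_i=a\},\\
\lambda_{\{(i,a),(j,b)\}}&=c_i\mathbb 1\{x_i=a\}+c_j\mathbb 1\{x_j=b\}-d_j\mathbb 1\{x_i=a,\,x_j=b\}.
\end{aligned}
$$

Here $c_i=\bar p(1-\underline p)^{i-1}$ and $d_j=\bar p(\bar p-\underline p)(1-\underline p)^{j-2}$. Lemma 7 gives $\underline p\le p$ and $\bar p\ge2p\,g(1/2)=p+2p\kappa$. Since $(1-p)^n\ge1/2$, we get $d_j\ge\kappa p^2$.

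Form a list $\mathcal T$ with two entries for each $(i,j)\in\mathcal E$ and each $(a,b)\in[A]^2$:

- if $(a,b)\in C_{ij}$, the entries are $\{(i,a),(j,b)\}$ and $\emptyset$;
- otherwise, they are $\{(i,a)\}$ and $\{(j,b)\}$.

Then $|\mathcal T|\le A^2n^2$, and

$$\sum_{T\in\mathcal T}\lambda_T(x)=\sum_{(i,j)\in\mathcal E}\Big[A(c_i+c_j)-d_j\mathbb 1\{(x_i,x_j)\in C_{ij}\}\Big].$$

All solutions give the same sum, and every other assignment exceeds it by at least $\kappa p^2$. Draw $T$ uniformly from $\mathcal T$, and let $\pi^*$ play a solution. This proves (6). ∎

**Lemma 6.** *Consider 3-coloring a graph with vertex set $[n]$ and nonempty edge set $\mathcal E$. There is a model of polynomial size with $H=3$ and $A=6$ for which (6) holds for all Markov policies, with $\gamma=\kappa/(3n|\mathcal E|)$.*

*Proof.* The initial state is a uniformly random edge $\{i,j\}$ with $i<j$. An action there is a pair $(a,b)$ of distinct colors. It leads to state $(i,a)$ or $(j,b)$, with probability $1/2$ each. From a state $(j,a)$, every action leads to $v_j$ or $z_a$, with probability $1/2$ each. An action at $v_j$ selects a color, with two actions for each color.

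Let $\pi_j$ be the color distribution that a Markov policy uses at $v_j$. The candidate coloring draws each $x_j$ independently from $\pi_j$.

To draw a reward, choose a uniform color $c$ and an independent fair coin. At layer 2, state $(j,a)$ pays an offset. The offset is $(j-1)/n$ if the coin shows heads and $(n-j)/n$ otherwise. At layer 3, state $v_j$ pays $1/n$ for selecting $c$, and $z_a$ pays $\mathbb 1\{a=c\}/n$. The total reward is at most $1$.

The value of $z_a$ is always an endpoint of $[0,1/n]$. So from $(j,a)$, nature gives $v_j$ weight $1/2+\kappa$ if $a=c$, and weight $1/2-\kappa$ otherwise. Apart from its offset, the value of $(j,a)$ is

$$\tfrac1n\Big[(\tfrac12-\kappa)\pi_j(c)+\mathbb 1\{a=c\}\big(\tfrac12-\kappa+2\kappa\pi_j(c)\big)\Big].$$

Its average over $c$ is $(1-2\kappa+2\kappa\pi_j(a))/(3n)$.

The offsets of distinct vertices differ by at least $1/n$. So at layer 1, nature gives weight $1/2+\kappa$ to the endpoint with the smaller offset, whatever the policy. The offsets therefore contribute a constant. Averaged over the coin, each endpoint has weight $1/2$. Hence

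$$\mathbb E_rV^\pi(r)=\text{const}+\frac{2\kappa}{3n}\Pr\big(\text{a random edge assigns color }x_j\text{ to its random endpoint }j\big).$$

A policy that follows a proper coloring makes this probability $1$. If $x$ is not proper, some edge is monochromatic. Every action at that edge then disagrees with $x$ at one endpoint or more, so the probability given $x$ is at most $1-1/(2|\mathcal E|)$. This proves (6). ∎

**Extension to $\ell_1$ balls around a positive kernel.** Use the model of Lemma 5 with radius $\rho=2p=1/(H-1)$. At first, allow nature to leave the nominal support. The sink has the minimum value $0$, so nature moves mass $p$ to it from the better successor. If the next main state has value $v$, the backup equals $(1-p)v$ after an unmarked action and $(1-2p)v$ after a marked one. Thus

$$V^\pi(r_T)=(1-p)^n\,\mathbb E_{x\sim\pi}\prod_{(i,a)\in T}\Big(1-\frac p{1-p}\mathbb 1\{x_i=a\}\Big).$$

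The interaction coefficient is at least $p^2/2$. The same list $\mathcal T$ then gives (6) with $\gamma=1/(8A^2n^4)$.

Now mix each nominal row with the uniform distribution, giving the latter weight $\xi=\gamma/(8H^2)$. Each center moves by at most $2\xi$ in $\ell_1$. By shrinking toward the other center, every point of either ball is within $2\xi$ of the other ball. All values lie in $[0,H]$, so each robust value changes by at most $\xi H^2$. Divide the rewards by $H$ to restore the normalization. A learner with expected regret at most $\gamma K/(4H)$ again finds a solution with probability at least $1/2$. ∎

## Appendix F. Proof of Claim 1 and the case of trajectory feedback

**Claim 1.** The initial state leads to $u$ or $z$ with probability $1/2$ each, and rewards are paid only at layer 2.

- In odd episodes, $z$ pays $1$ and the two actions at $u$ pay $(1,0)$.
- In even episodes, $z$ pays $0$ and the two actions at $u$ pay $(0,1)$.

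Suppose the first action at $u$ has probability $y$. The robust value is $1-(\frac12+\kappa)(1-y)$ in odd episodes and $(\frac12-\kappa)(1-y)$ in even ones.

The statewise update plays $y=1/2$ in odd episodes and $y\ge1/2$ in even ones. It therefore earns at most $1-\kappa$ in each pair of episodes. The fixed choice $y=1$ earns $1$ in each pair, and it is also optimal in an unpaired final episode. ∎

**Trajectory feedback.** Let each of two initial actions lead uniformly to its own pair of states. After the good action, both states pay the same fresh fair bit. After the bad action, they pay complementary fair bits. The expected robust values are $1/2$ and $1/2-\kappa$.

The reward observed along one nominal trajectory is a fair bit in both cases, so it reveals nothing about which action is good. For one of the two labelings, the expected regret is at least $\kappa K/2$. ∎

## Appendix G. Auxiliary lemmas

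**Lemma 7.** *Every rule has the following properties.*

*(a) If $q\in\mathcal U(p)$ and $0\le\varphi\le1$, then $\langle q,\varphi\rangle\le g(\langle p,\varphi\rangle)$. For every event $E$, some $q\in\mathcal U(p)$ has $q(E)=g(p(E))$.*

*(b) The function $g$ is nondecreasing, $g(x)\ge x$, and $g(\lambda x)\ge\lambda g(x)$ for $\lambda\in[0,1]$.*

*(c) If the rule is nontrivial, then $\kappa>0$.*

*Proof.* Each part applies data processing to a suitable map.

(a) For the inequality, output $1$ with probability $\varphi$. For attainment, map the two binary outcomes to $p(\cdot\mid E)$ and $p(\cdot\mid E^c)$. The cases $p(E)\in\{0,1\}$ are immediate.

(b) For monotonicity, change $0$ to $1$ with a suitable probability. The bound $g(x)\ge x$ holds because $p\in\mathcal U(p)$. For the last inequality, keep a $1$ with probability $\lambda$ and change it to $0$ otherwise.

(c) There are $q\in\mathcal U(p)$ and an event $E$ with $q(E)>p(E)=x\in(0,1)$. If $x\ge1/2$, take $\varphi=\mathbb 1_E/(2x)$. Otherwise take $\varphi=1-\mathbb 1_{E^c}/(2(1-x))$. In both cases $\langle p,\varphi\rangle=1/2<\langle q,\varphi\rangle$, and (a) applies. ∎

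**Lemma 8 (Standard exponential-weights inequalities).**

*(a) Let $y_k\in[0,c_k]^A$, let $p_1$ be uniform, and let $p_{k+1}\propto p_ke^{\beta y_k}$. Then for every distribution $p$,*

$$\sum_k\langle y_k,p-p_k\rangle\le\frac{\ln A}\beta+\frac\beta8\sum_kc_k^2 .$$

*(b) For distributions $p,p'$ and a vector $y\ge0$, the quantity $\langle p-p',y\rangle-\beta^{-1}\mathrm{KL}(p'\|p)$ is at most $\frac\beta2\langle p,y^2\rangle$. If $y\le c$, it is also at most $\beta c^2/8$.*

*Proof.* (a) Hoeffding's lemma gives $\ln\langle p_k,e^{\beta y_k}\rangle\le\beta\langle p_k,y_k\rangle+\beta^2c_k^2/8$. The left sides sum to $\ln\big(A^{-1}\sum_ae^{\beta\sum_ky_k(a)}\big)$. This is at least $\beta\sum_k\langle p,y_k\rangle-\ln A$.

(b) By the Gibbs variational principle, the quantity is at most $\langle p,y\rangle+\beta^{-1}\ln\langle p,e^{-\beta y}\rangle$. The first bound follows from $\ln t\le t-1$ and from $e^{-t}\le1-t+t^2/2$ for $t\ge0$. The second follows from Hoeffding's lemma. ∎
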